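\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}

\title{Convergence of the Barzilai--Borwein Step-Size Rules\\
for Quadratic Problems with Unbounded Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai--Borwein (BB) gradient method converges R-linearly for
quadratic problems in Hilbert spaces whose Hessian $\A$ is bounded and
uniformly positive. In the first part of this paper we remove the boundedness
assumption. If $\A\ge\delta\I$, then within $k$ steps the gradient is reduced by
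the factor $C\exp(-c\delta\sum_{n\le k}\|\A^n g\|^{-1/n})$, where $g$ is the
normalized initial gradient and $c,C$ are absolute constants. The two BB rules
may be mixed arbitrarily. For bounded $\A$ with condition number $\kappa$, this
gives $O(\kappa\log(1/\epsilon))$ iterations with an absolute implied constant.
In the second part we prove lower bounds of the same form and determine the
Denjoy--Carleman classes of data on which each rule converges. The short rule
converges exactly on the quasi-analytic classes. The long rule meets every
stopping tolerance exactly on these classes, but its iterates can be unbounded
for analytic data. As an application we obtain mesh-independent iteration
bounds for discretizations whose condition numbers tend to infinity.
\end{abstract}

\section{Introduction}

The gradient method of Barzilai and Borwein \cite{BB} takes its step-size from
a scalar secant equation and needs neither function values nor spectral
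information. Its analysis is delicate because the objective and the gradient
norm can both increase. For strictly convex quadratics in finite dimensions,
convergence is due to Raydan \cite{Raydan} and R-linear convergence to Dai and
Liao \cite{DaiLiao}. Azmi and Kunisch \cite[Theorem~2]{AK} proved R-linear
convergence in Hilbert spaces, for bounded uniformly positive operators and
arbitrary switching between the two BB rules. They deduced a local result for
nonquadratic functions and a mesh independence principle. Later work has
concentrated on the rate in terms of the condition number $\kappa$. Li and Sun
\cite{LiSun} obtained the factor $1-1/\kappa$ in finite dimensions and exhibited
an orbit with factor $(\kappa-1)/(\kappa+1)$. Yang and Yuan \cite{YY} showed
that the latter is the exact worst-case asymptotic factor of each fixed rule,
also for bounded operators in Hilbert spaces. In \cite{YY2} they gave a Lyapunov
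function built from the two extreme eigenspaces. Li, Jiang and Hong \cite{LJH}
showed that superlinear convergence fails on open sets of problems in every
dimension from four on.

All these results rely on a finite upper bound for the spectrum. Differential
operators have none, and their discretizations have none that is uniform in the
mesh size. The classical remedy is to change the inner product so that the
operator becomes bounded, see e.g.\ \cite{LeeNashed}, but this changes the
iteration. For the conjugate gradient method, Caruso and Michelangeli
\cite{CM,CMbook} proved that the unmodified iteration converges for unbounded
nonnegative operators and quasi-analytic data. That method minimizes over Krylov
spaces, which the BB-method does not, and we know of no convergence result for
the BB-method with an unbounded operator.

We therefore consider the problem
\begin{equation}\label{QP}\tag{QP}
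\min_{u\in\D(\A)}\ \mathcal F(u):=\tfrac12(\A u,u)-(b,u)
\end{equation}
in a real Hilbert space $\Hs$, where $\A$ is self-adjoint, nonnegative,
injective and possibly unbounded, and $b=\A u^*$ for some $u^*\in\D(\A)$. We
write $\G_k:=\A u_k-b$ and assume that $\G_1\ne0$ belongs to
$\D(\A^\infty):=\bigcap_n\D(\A^n)$, which is all of $\Hs$ if $\A$ is bounded.
For \eqref{QP} the long and the short BB rule read
\begin{equation}\label{rules}
\alpha^{BB1}_{k+1}=\frac{(\G_k,\A\G_k)}{(\G_k,\G_k)},\qquad
\alpha^{BB2}_{k+1}=\frac{(\A\G_k,\A\G_k)}{(\G_k,\A\G_k)} .
\end{equation}
Algorithm~\ref{alg} admits these two values and everything between them. It
contains Algorithm~1 of \cite{AK}, where a second starting point $u_0$, if given,
only serves to determine $\alpha_1$. We speak of \emph{BB1} or \emph{BB2} when
the corresponding value is chosen in every step. If the algorithm stops, all
later iterates are set equal to $u^*$.

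\begin{algorithm}[ht]
\caption{BB-method}\label{alg}
\begin{algorithmic}[1]
\Require $u_1\in\D(\A)$ with $\G_1\in\D(\A^\infty)$, and $\alpha_1>0$.
\For{$k=1,2,\dots$}
\State Stop if $\G_k=0$.
\State Set $u_{k+1}=u_k-\alpha_k^{-1}\G_k$.
\State Choose any $\alpha_{k+1}\in[\alpha_{k+1}^{BB1},\alpha_{k+1}^{BB2}]$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our first contribution is a convergence theory in which $\|\A\|$ does not
appear. Its place is taken by
\begin{equation}\label{Lambda}
\Lambda_n:=\Big(\frac{\|\A^n\G_1\|}{\|\G_1\|}\Big)^{1/n},\qquad
\Sigma_k:=\sum_{n=1}^k\frac1{\Lambda_n}.
\end{equation}
The vector $\G_1$ is called \emph{quasi-analytic} if $\Sigma_k\to\infty$. For
$\A\ge\delta\I$, Theorem~\ref{main} gives the rate $\exp(-c\delta\Sigma_k)$ with
absolute constants. It contains \cite[Theorem~2]{AK}. For bounded operators it
also gives an iteration bound of optimal order whose constant does not depend on
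the problem, see Remark~\ref{bounded}. Theorem~\ref{count} bounds the iteration
count without uniform positivity.

Our second contribution is to show that these results are optimal up to the
values of the constants. Theorem~\ref{lower} provides matching slow orbits for
every prescribed log-convex bound on $\|\A^n\G_1\|$. Theorem~\ref{classes} then
decides, for each of the two rules, each Denjoy--Carleman class and each norm
$\|\A^\nu\cdot\|$, whether the method always converges. The answer differs for
BB1 and BB2, although the two rules have the same worst-case asymptotic factor
for bounded operators.

Section~\ref{sec:conv} contains the upper and lower bounds.
Section~\ref{sec:mesh} derives a mesh-independent iteration bound, which
Section~\ref{sec:appl} applies to an elliptic equation. The slow orbits are
constructed in the Appendix.

\section{Convergence Analysis}\label{sec:conv}

We first prove the convergence estimates and then turn to their optimality.
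Throughout, $c$ and $C$ denote positive absolute constants whose values may
change from line to line.

\subsection{Upper Bounds}

Let $E$ be the spectral measure of $\A$, and put
\[
\mu_k(\cdot):=(E_{(\cdot)}\G_k,\G_k),\qquad t_k:=\frac1{\alpha_k},\qquad
T_k:=\sum_{j=2}^k t_j .
\]
Since $\G_{k+1}=(\I-t_k\A)\G_k$, all gradients lie in $\D(\A^\infty)$ and
\begin{equation}\label{update}
d\mu_{k+1}=(1-t_k\lambda)^2\,d\mu_k .
\end{equation}
By the Cauchy--Schwarz inequality, the quotient
$\int\lambda^{q+1}d\mu_k/\int\lambda^q d\mu_k$ is nondecreasing in
$q=0,1,2,\dots$. Its values at $q=0$ and $q=1$ are the two numbers in
\eqref{rules}. Hence Algorithm~\ref{alg} is well defined, and
\begin{equation}\label{twosided}
t_{k+1}\int\lambda\,d\mu_k\le\int d\mu_k,\qquad
\int\lambda^q\,d\mu_k\le t_{k+1}\int\lambda^{q+1}\,d\mu_k\quad(q=1,2,\dots).
\end{equation}
By H\"older's inequality the sequence $\Lambda_n$ is nondecreasing. Finally we
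set
\[
\nu_*:=0\ \text{ for BB2},\qquad
\nu_*:=-\tfrac12\ \text{ for BB1 and all other choices in Algorithm~\ref{alg}}.
\]

\begin{theorem}\label{main}
Let $\delta>0$ be such that $\A\ge\delta\I$ and $\alpha_1\ge\delta$. Then, for
every $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{best}
\min_{1\le j\le k}\|\G_j\|\le C\,e^{-c\delta\Sigma_k}\|\G_1\|,
\end{equation}
and, for every $\nu\in[\nu_*,k+1]$,
\begin{equation}\label{last}
\|\A^\nu(u_k-u^*)\|\le C\,\delta^{\nu-1}
\Big(\frac{e\Lambda_{2k}^2}{\delta^2}\Big)^{\nu-\nu_*}
e^{-c\delta\Sigma_k}\|\G_1\| .
\end{equation}
\end{theorem}

For a uniformly positive operator, the condition $\alpha_1\ge\delta$ can always
be met by decreasing $\delta$. It holds with $\delta=\inf\sigma(\A)$ whenever
$\alpha_1$ is a Rayleigh quotient of $\A$. Estimate \eqref{best} is a special
case of the next result, in which $\delta$ need not be a lower bound for the
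spectrum.

\begin{theorem}\label{count}
Let $\epsilon>0$ and $\delta\in(0,\alpha_1]$ satisfy
$\|E_{[0,\delta)}\G_1\|\le\epsilon/5$. If $\|\G_j\|\ge\epsilon$ for
$j=1,\dots,k$, then
\[
\delta\,\Sigma_k\le C\Big(1+\log\frac{\|\G_1\|}{\epsilon}\Big).
\]
In particular, $\liminf_k\|\G_k\|=0$ whenever $\G_1$ is quasi-analytic.
\end{theorem}

The proofs rest on three lemmas. The first two show that the method has made
progress once the sum $T_k$ of the step lengths is large, and the third bounds
$T_k$ from below in terms of $\Sigma_k$. The sum of the reciprocal zeros of the
residual polynomial plays a similar role for conjugate gradients, see \cite{CM}
and the work of Nemirovskiy and Polyak discussed there.

Dividing $\A$, $b$ and all $\alpha_k$ by $\delta$ does not change the iterates,
and multiplying $b$ and $u_1$ by a common factor does not change the admissible
step-sizes. For the proofs we may therefore assume that
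\begin{equation}\label{normal}
\delta=1,\qquad \|\G_1\|=1,\qquad t_1\le1 .
\end{equation}
We shall use the polynomial
\[
\psi(x):=1-\tfrac65x+x^2,\qquad\text{for which}\qquad
\tfrac{16}{25}\le\psi(x)\le1+x^2\quad(x\ge0).
\]

\begin{lemma}\label{lyap}
Let $\tau,s,t>0$, and let $\mu$ be a finite measure on $[\tau,\infty)$ with
$t\int\lambda\,d\mu\le\frac{11}{10}\int d\mu$. Then
\[
\int\lambda^{-3}\psi(t\lambda)(1-s\lambda)^2\,d\mu\le
e^{-\tau t/10}\int\lambda^{-3}\psi(s\lambda)\,d\mu .
\]
\end{lemma}

\begin{proof}
Put $x=s\lambda$ and $y=t\lambda\ge\tau t$. Writing $\psi(y)=1+y(y-\frac65)$ and
using $1+x^2\ge\psi(x)$, we find
\begin{align*}
\psi(y)(1-x)^2
&=\psi(x)-x\Big(2\big(y-\tfrac35\big)^2+\tfrac2{25}\Big)
+(1+x^2)\,y\,\big(y-\tfrac65\big)\\
&\le\big(1-\tfrac{\tau t}{10}\big)\psi(x)+(1+x^2)\,y\,\big(y-\tfrac{11}{10}\big).
\end{align*}
The function $\varphi(\lambda):=\lambda^{-3}(1+x^2)y=t(\lambda^{-2}+s^2)$ is
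positive and decreasing. Therefore
\[
\int\varphi(\lambda)\big(t\lambda-\tfrac{11}{10}\big)\,d\mu\le
\varphi\big(\tfrac{11}{10t}\big)\int\big(t\lambda-\tfrac{11}{10}\big)\,d\mu\le0 .
\]
The claim follows by integrating the pointwise inequality against
$\lambda^{-3}d\mu$.
\end{proof}

The slack $\frac{11}{10}$ allows us to apply Lemma~\ref{lyap} to the upper part
of $\mu_j$ alone, as long as the lower part carries little mass. In the next
lemma this is done on all dyadic scales. Working upwards through the spectrum is
the idea of \cite{Raydan,DaiLiao,AK}. The new point is that the scale $2^i$
contributes only $O(2^{-i})$ to $T_k$, so that infinitely many scales can be
summed.

\begin{lemma}\label{time}
Under the assumptions of Theorem~\ref{count} and \eqref{normal}, we have
$\|\A\G_j\|^2\ge\frac{10}{11}\|\G_j\|^2$ for $j\le k$, and
\[
T_k\le101+20\log(1/\epsilon).
\]
\end{lemma}

\begin{proof}
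For integers $i\ge0$ put
$L_j^i:=\int_{[2^i,\infty)}\lambda^{-3}\psi(t_j\lambda)\,d\mu_j$. Suppose that
$j\le k$ and
\begin{equation}\label{lowmass}
\mu_j([0,2^i))\le\epsilon^2/11 .
\end{equation}
Then $\|\G_j\|\ge\epsilon$ and \eqref{twosided} give
\begin{equation}\label{highmass}
t_{j+1}\int_{[2^i,\infty)}\lambda\,d\mu_j\le\|\G_j\|^2
\le\tfrac{11}{10}\,\mu_j([2^i,\infty)).
\end{equation}
By \eqref{update} and Lemma~\ref{lyap}, condition \eqref{lowmass} thus implies
\begin{equation}\label{decay}
2^it_{j+1}\le\tfrac{11}{10},\qquad L^i_{j+1}\le\exp(-2^it_{j+1}/10)\,L_j^i .
\end{equation}

We claim that $t_j\le\frac{11}{10}$ and $\mu_j([0,1))\le\epsilon^2/22$ for all
$j\le k$. This holds for $j=1$. If it holds for $j$, then
$|1-t_j\lambda|\le1$ on $[0,1)$, so the mass of $[0,1)$ does not increase, and
$t_{j+1}\le\frac{11}{10}$ by \eqref{decay} with $i=0$. This proves the claim. The
first assertion of the lemma now follows from \eqref{highmass} with $i=0$.

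Set $\vartheta_i:=16^{-i}\epsilon^2/550$. If $L_j^i\le\vartheta_i$, then
\[
\mu_j([2^i,2^{i+1}))\le\tfrac{25}{16}\,8^{i+1}\vartheta_i=2^{-i}\epsilon^2/44,
\]
and these bounds add up to $\epsilon^2/22$. Since $\|\G_j\|\ge\epsilon$, there is
for each $j\le k$ a smallest index $i=\ell(j)$ with $L_j^i>\vartheta_i$. Moreover
\eqref{lowmass}, and hence \eqref{decay}, holds for all $i\le\ell(j)$. In
particular $\ell$ is nondecreasing on $\{1,\dots,k\}$.

Let $i$ be a value of $\ell$, and let $\{p,\dots,q\}$ be the set on which it is
taken. By \eqref{decay},
\[
\vartheta_i<L_q^i\le L_p^i\exp\Big(-\frac{2^i}{10}\sum_{j=p}^{q-1}t_{j+1}\Big),
\qquad\text{so}\qquad
\sum_{j=p}^qt_{j+1}\le2^{-i}\Big(10\log\frac{L_p^i}{\vartheta_i}+\frac{11}{10}\Big).
\]
If $i\ge1$, then $L_p^i\le L_p^{i-1}\le\vartheta_{i-1}=16\vartheta_i$, and the
last sum is at most $29\cdot2^{-i}$. If $i=0$, then $p=1$ and $L_1^0\le2$, and it
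is at most $72+20\log(1/\epsilon)$. Summation over $i$ gives the bound on $T_k$.
\end{proof}

\begin{lemma}\label{carleman}
Assume \eqref{normal} and $\G_k\neq0$. Then
\[
\sum_{n=1}^k\frac{\|\A\G_n\|^{1/n}}{\Lambda_n}\le2e\,(1+T_k).
\]
\end{lemma}

\begin{proof}
Let $1\le j<k$, let $q\ge1$ be an integer, and put $v:=\A^q\G_j$ and
$\bar t_j:=\max\{t_j,t_{j+1}\}$. By \eqref{twosided},
$\|v\|^2\le\bar t_j(v,\A v)$. Hence $\|v\|\le\bar t_j\|\A v\|$ and
\[
\|v-\bar t_j\A v\|^2=\|v\|^2-2\bar t_j(v,\A v)+\bar t_j^{\,2}\|\A v\|^2
\le\bar t_j^{\,2}\|\A v\|^2 .
\]
Since $v-t_j\A v$ is a convex combination of $v$ and $v-\bar t_j\A v$, we obtain
\[
\|\A^q\G_{j+1}\|\le\bar t_j\,\|\A^{q+1}\G_j\| .
\]
With $\bar t_0:=1$, repeated use of this inequality gives
$\|\A\G_n\|\le\bar t_0\bar t_1\cdots\bar t_{n-1}\Lambda_n^n$ for $n\le k$.
Carleman's inequality \cite[Theorem~334]{HLP} states that
$\sum_n(y_1\cdots y_n)^{1/n}\le e\sum_ny_n$ for nonnegative numbers $y_n$. The
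sum in the lemma is therefore at most
$e\sum_{j=0}^{k-1}\bar t_j\le e(1+t_1+2T_k)\le2e(1+T_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
Assume \eqref{normal} and put $D:=1+\log(1/\epsilon)\ge1$. By Lemma~\ref{time} we
have $\Lambda_n\ge\Lambda_1\ge\frac12$ and $\|\A\G_n\|\ge e^{-D}$ for $n\le k$.
Thus $\|\A\G_n\|^{1/n}\ge1/e$ for $D\le n\le k$, and Lemmas~\ref{carleman}
and~\ref{time} yield
\[
\Sigma_k\le2D+2e^2(1+T_k)\le CD .
\]
Since $\A$ is injective, an admissible $\delta$ exists for every $\epsilon>0$.
This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $\G_k\ne0$ and \eqref{normal}. Estimate \eqref{best} is
Theorem~\ref{count} with $\epsilon=\min_{j\le k}\|\G_j\|$.

For \eqref{last}, note that now $t_j\le1$ and $\Lambda_n\ge1$. Define
\[
L_j:=\int\lambda^{2\nu_*-2}\psi(t_j\lambda)\,d\mu_j,\qquad\text{so that}\qquad
\tfrac{16}{25}\|\A^{\nu_*}(u_j-u^*)\|^2\le L_j\le2\|\G_j\|^2 .
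\]
We have $L_{j+1}\le e^{-t_{j+1}/10}L_j$. If $\nu_*=-\frac12$, this is
Lemma~\ref{lyap} for the measure $\mu_j$. For BB2 it is Lemma~\ref{lyap} for the
measure $\lambda\,d\mu_j$, because then
$t_{j+1}\int\lambda^2d\mu_j=\int\lambda\,d\mu_j$.

Let $j_0$ be the largest $j\le k$ with $\|\G_j\|<e^{-j}$, and $j_0:=0$ if there is
none. Then
\[
L_k\le2\exp\big(-\max\{T_k/10,\,2j_0\}\big).
\]
For $j_0<n\le k$ we have $\|\A\G_n\|^{1/n}\ge1/e$, so Lemma~\ref{carleman} gives
$\Sigma_k\le j_0+2e^2(1+T_k)$. Consequently
\begin{equation}\label{weak}
\|\A^{\nu_*}(u_k-u^*)\|\le Ce^{-c\Sigma_k},
\end{equation}
where we may take $c\le1$.

Next put $\lambda_0:=e\Lambda_{2k}^2$. On the spectrum
$|1-t_j\lambda|\le\lambda$, and hence
\[
\|\A^{k+1}(u_k-u^*)\|=\|\A^k\G_k\|\le\|\A^{2k}\G_1\|=\lambda_0^ke^{-k}.
\]
Splitting the spectrum at $\lambda_0$, we get for $\nu_*\le\nu\le k+1$
\[
\|\A^\nu(u_k-u^*)\|\le\lambda_0^{\nu-\nu_*}\|\A^{\nu_*}(u_k-u^*)\|
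+\lambda_0^{\nu-1}e^{-k}.
\]
Since $\lambda_0\ge1$ and $\Sigma_k\le k$, estimate \eqref{last} follows from
\eqref{weak}.
\end{proof}

\begin{remark}[Bounded operators]\label{bounded}
Let $\A$ be bounded and $\kappa:=\|\A\|/\delta$. Then $\Lambda_n\le\|\A\|$ and
$\delta\Sigma_k\ge k/\kappa$, so \eqref{last} with $\nu=0$ gives the R-linear
convergence of \cite[Theorem~2]{AK}. By Theorem~\ref{count}, the test
$\|\G_k\|<\epsilon\|\G_1\|$ with $\epsilon\in(0,1)$ is met after at most
\[
C\kappa\,\big(1+\log(1/\epsilon)\big)
\]
steps, with no $\kappa$ under the logarithm. The orbit of \cite{LiSun} shows that
this order is optimal for $\kappa\ge2$ and $\epsilon\le\frac12$. Such a bound
does not follow from the estimates in \cite{LiSun,YY}, whose prefactors depend on
the spectrum. On the other hand, our constant $c$ is not sharp. For a fixed
bounded operator, a fixed rule and $k\to\infty$, the factor of \cite{YY} remains
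the more precise statement.
\end{remark}

\begin{remark}
For BB2 the decreasing quantity in the last proof is
\[
L_k=\tfrac25\|u_k-u^*\|^2+\tfrac35\|u_{k+1}-u^*\|^2+\tfrac25\|u_{k+1}-u_k\|^2 .
\]
Energies that combine the error with the latest step are known for other adaptive
gradient methods \cite{MM}. Unlike the function in \cite{YY2}, $L_k$ controls the
whole error and does not refer to the endpoints of the spectrum.
\end{remark}

\subsection{Lower Bounds and Denjoy--Carleman Classes}\label{sec:lower}

Let $m=\{m_n\}_n$ satisfy $1\le m_1\le m_2\le\cdots$, and put
\[
M_k:=\sum_{n=1}^k\frac1{m_n},\qquad
\widehat M_i:=\sum_{n:\ m_n<2^i}\frac1{m_n}.
\]
A problem \eqref{QP}, together with its initial data $u_1$ and $\alpha_1$, is
\emph{of class $m$} if $\A$ is uniformly positive and, for some $R>0$,
\[
\|\A^n\G_1\|\le R^{n+1}m_1\cdots m_n\qquad\text{for all }n\ge0 .
\]
The choice $m_n=1$ covers all bounded uniformly positive operators. The choice
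$m_n=n$ gives the analytic vectors of $\A$, and $m_n=n^\gamma$ gives the Gevrey
vectors of order $\gamma$. The condition $M_k\to\infty$ is the Denjoy--Carleman
condition for quasi-analyticity of the class.

\begin{theorem}\label{lower}
Let $m_n\to\infty$, and fix one of the rules BB1 and BB2. There are a problem
\eqref{QP} with a diagonal operator $\A\ge\I$ on $\ell^2$, initial data with
\[
\alpha_1\ge1,\qquad\|\G_1\|\ge1,\qquad
\|\A^n\G_1\|\le C^{n+1}m_1\cdots m_n\quad(n\ge0),
\]
and indices $P_1<P_2<\cdots$ such that
\begin{align}
\|\A^\nu(u_k-u^*)\|&\ge c\,e^{-CM_k}
&&\text{for all }k\ge1,\ \nu\in\mathbb R,\label{slow}\\
\|\A^\nu(u_{P_i}-u^*)\|&\ge c\,i^{-3}\,2^{(\nu-\nu_*)(i-1)}e^{-C\widehat M_i}
&&\text{for all }i\ge1,\ \nu\ge\nu_* .\label{burst}
\end{align}
\end{theorem}

In this example $\Lambda_n\le Cm_n$, so \eqref{slow} with $\nu=1$ gives
$\|\G_k\|\ge c\,e^{-C\Sigma_k}\|\G_1\|$ for every $k$. Thus the exponent in
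Theorem~\ref{main} has the correct order. The proof uses the following orbit of a
normalized iteration.

\begin{lemma}\label{orbit}
Let $m_n\to\infty$. There are numbers $\xi_0=0$ and
$\xi_i\in[0.99\cdot2^i,1.01\cdot2^i]$ for $i\ge1$, weights $w_i>0$ with $w_0=1$,
numbers $\beta_k>0$, and indices $P_1<P_2<\cdots$ such that, with
\begin{equation}\label{weights}
w_i^k:=w_i\prod_{j=1}^{k-1}\Big(1-\frac{\xi_i}{\beta_j}\Big)^2,
\end{equation}
the following properties hold.
\begin{itemize}
\item[(a)] $\big(\sum_i(1+\xi_i)^{2n}w_i\big)^{1/2}\le C^{n+1}m_1\cdots m_n$ for
all $n\ge0$.
\item[(b)] $\beta_{k+1}=\sum_i\xi_iw_i^k\big/\sum_iw_i^k$ for all $k\ge1$.
\item[(c)] $\sum_{j\le k}\beta_j^{-1}\le C(1+M_k)$ and
$\sum_{j\le P_i}\beta_j^{-1}\le C(1+\widehat M_i)$ for all $k,i\ge1$.
\item[(d)] $w_i^{P_i}\ge8^i\,i^{-6}$ for all $i\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
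\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $\A:=\operatorname{diag}(1+\xi_i)_{i\ge0}$, $b:=0$, $\alpha_1:=1+\beta_1$,
and $u_1:=\A^{-1}\G_1$ with
\[
\G_1:=\A^{-\nu_*-1/2}\big(\sqrt{w_i}\,\big)_{i\ge0}.
\]
The power of $\A$ accounts for the known conjugacy between the two rules, cf.\
\cite[Lemma~1]{YY}. The bounds on $\G_1$ follow from (a) and $w_0=1$.

Suppose that $\alpha_j=1+\beta_j$ for $j\le k$. Since
\[
1-\frac{1+\xi_i}{1+\beta_j}=\Big(1+\frac1{\beta_j}\Big)^{-1}
\Big(1-\frac{\xi_i}{\beta_j}\Big),
\]
the $i$th coordinate of $\A^\nu(u_k-u^*)$ has modulus
\begin{equation}\label{coord}
\pi_k\,(1+\xi_i)^{\nu-\nu_*-3/2}\sqrt{w_i^k},\qquad
\pi_k:=\prod_{j<k}\Big(1+\frac1{\beta_j}\Big)^{-1}
\ge\exp\Big(-\sum_{j<k}\frac1{\beta_j}\Big).
\end{equation}
Inserting the case $\nu=1$ into \eqref{rules} and using (b), we obtain for either
rule
\[
\alpha_{k+1}=\frac{\sum_i(1+\xi_i)w_i^k}{\sum_iw_i^k}=1+\beta_{k+1}.
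\]
Hence \eqref{coord} holds for all $k$. The coordinate $0$ and (c) give
\eqref{slow}. The coordinate $i$ at $k=P_i$, together with (c) and (d), gives
\eqref{burst}.
\end{proof}

\begin{theorem}\label{classes}
Fix one of the rules BB1 and BB2, a sequence $m$, and $\nu\in\mathbb R$.
\begin{itemize}
\item[(i)] $\liminf_k\|\G_k\|=0$ for all problems of class $m$ if and only if
$M_k\to\infty$.
\item[(ii)] Let $\nu\le\nu_*$. Then $\|\A^\nu(u_k-u^*)\|\to0$ for all problems of
class $m$ if and only if $M_k\to\infty$.
\item[(iii)] Let $\nu>\nu_*$. Then $\|\A^\nu(u_k-u^*)\|\to0$ for all problems of
class $m$ if and only if $M_k/\log(1+m_k)\to\infty$. If this condition fails,
then $\sup_k\|\A^\nu(u_k-u^*)\|=\infty$ for some problem of class $m$.
\item[(iv)] $u_k\to u^*$ R-linearly for all problems of class $m$ if and only if
$m$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
For a problem of class $m$ there is $R'>0$ with $\Lambda_n\le R'm_n$ for all $n$,
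and so $\Sigma_k\ge M_k/R'$. Sufficiency in (i), (ii) and (iv) now follows from
Theorem~\ref{main}. Since $M_{2k}\le2M_k$, the condition in (iii) implies
$M_k\to\infty$ and $\log(1+m_{2k})=o(M_k)$. The right-hand side of \eqref{last}
then tends to zero.

If one of the four conditions fails, then $m_n\to\infty$ and Theorem~\ref{lower}
applies. Necessity in (i) and (ii) follows from \eqref{slow}. So does necessity
in (iv), because $M_k=o(k)$.

For (iii), suppose that $M_k\le B\log(1+m_k)$ for infinitely many $k$. We apply
Theorem~\ref{lower} to the sequence $\{Rm_n\}_n$ with $R\ge1$, which defines the
same class. For each such $k$ choose $i$ with $2^i\le m_k<2^{i+1}$. Then
\[
\sum_{n:\ Rm_n<2^i}\frac1{Rm_n}\le\frac{M_k}R\le\frac{B(i+2)}R .
\]
If $R$ is so large that $CB/R<(\nu-\nu_*)\log2$, the right-hand side of
\eqref{burst} tends to infinity along these $i$.
\end{proof}

\begin{remark}[Gevrey vectors]
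Let $m_n=n^\gamma$. For $0<\gamma<1$, every realization of Algorithm~\ref{alg}
converges in every norm $\|\A^\nu\cdot\|$ at least like $\exp(-ak^{1-\gamma})$,
with $a>0$ depending on the problem, and the power $1-\gamma$ cannot be
increased. For $\gamma=1$, BB2 satisfies $\|u_k-u^*\|=O(k^{-a})$, whereas the
iterates of BB1 can be unbounded in $\Hs$. For $\gamma>1$, the iterates of either
rule can stay at a positive distance from $u^*$.
\end{remark}

\section{Mesh Independence Principle}\label{sec:mesh}

Consider a family of problems \eqref{QP} with operators $\A^h$ on
finite-dimensional Hilbert spaces $\Hs^h$ with norms $\|\cdot\|_h$. We apply
Algorithm~\ref{alg} to each of them and put
$k_h^*(\epsilon):=\min\{k:\|\G_k^h\|_h<\epsilon\}$. The principle in \cite{AK}
compares this number with the iteration count of a limit problem with bounded
Hessian, for $h$ below a threshold that depends on $\epsilon$. We give an upper
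bound that holds for all $h$ and $\epsilon$ at once and allows
$\|\A^h\|\to\infty$. We assume that there are $\delta,B,R>0$ and a sequence $m$
as in Section~\ref{sec:lower} with $M_k\to\infty$, all independent of $h$, such
that:
\begin{itemize}
\item[A1:] $\A^h\ge\delta\I$ and $\alpha_1^h\ge\delta$.
\item[A2:] $0<\|\G_1^h\|_h\le B$, and
$\|(\A^h)^n\G_1^h\|_h\le R^nm_1\cdots m_n\|\G_1^h\|_h$ for all $n\ge1$.
\end{itemize}

\begin{theorem}\label{mesh}
Under A1 and A2, for every $h$ and every $\epsilon\in(0,B]$,
\[
k_h^*(\epsilon)\le\min\Big\{k:\ M_k>\frac{CR}{\delta}
\Big(1+\log\frac B\epsilon\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
By A2, the numbers \eqref{Lambda} of each discrete problem satisfy
$\Lambda_n\le Rm_n$. If $k<k_h^*(\epsilon)$, then Theorem~\ref{count} gives
$\delta M_k/R\le C(1+\log(B/\epsilon))$.
\end{proof}

\section{Application to an Elliptic Equation}\label{sec:appl}

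Let $\Hs$ be the space $L^2$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$ with
normalized measure, and let $\A=\I-\Delta$. Suppose that the Fourier coefficients
of $b\ne0$ satisfy
\[
B^2:=\sum_{p\in\mathbb Z^d}|\hat b_p|^2\exp\big(2\tau(1+|p|^2)^{1/\gamma}\big)<\infty
\]
for some $\tau>0$ and $\gamma\in(0,1]$. A periodized Gaussian is an example with
$\gamma=1$. The inequality $x^n\le n!\,e^x$ with
$x=\tau(1+|p|^2)^{1/\gamma}/\gamma$ gives
\[
\|\A^nb\|\le B\,(\gamma/\tau)^{\gamma n}(n!)^\gamma .
\]
For $u_1=0$ the problem is therefore of class $\{n^\gamma\}_n$, and
Theorem~\ref{main} applies to the BB iteration in $L^2$ without preconditioning.

We discretize on the uniform grid of width $h=2\pi/(2N+1)$, with the mean-square
norm and the standard second-order difference operator $\A^h$. Let $b^h$ be the
restriction to the grid of the Fourier sum of $b$ over $|p|_\infty\le N$, and take
$u_1^h=0$ and $\alpha_1^h=1$. The eigenvalues of $\A^h$ are
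\[
1+\frac4{h^2}\sum_{j=1}^d\sin^2\frac{p_jh}2\ \in\ [1,\,1+|p|^2],
\qquad|p|_\infty\le N .
\]
By Parseval's identity, $\|(\A^h)^nb^h\|_h\le\|\A^nb\|$, and
$\|b^h\|_h\ge\frac12\|b\|$ for all sufficiently small $h$. For these $h$,
assumptions A1 and A2 hold with $\delta=1$, $m_n=n^\gamma$ and
$R=2B(\gamma/\tau)^\gamma/\|b\|$. Theorem~\ref{mesh} gives, uniformly in $h$ and
as $\epsilon\to0$,
\[
k_h^*(\epsilon)=O\big(|\log\epsilon|^{1/(1-\gamma)}\big)\quad(\gamma<1),\qquad
k_h^*(\epsilon)=O\big(\epsilon^{-CR}\big)\quad(\gamma=1),
\]
although the condition number of $\A^h$ is of order $h^{-2}$. These are
statements in exact arithmetic. Rounding errors do not preserve the decay of the
Fourier coefficients, so the result is not a substitute for preconditioning in
floating-point computations.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{orbit}}\label{app}

If only the points $0$ and $\xi$ carry mass, the logarithm $x_k$ of the weight of
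$\xi$ obeys $x_{k+2}=x_{k+1}-2x_k$. This recurrence is classical \cite{BB,Dai}.
Its zero solution, for which $\beta_k=\xi/2$, is the slow orbit used in
\cite{LiSun,YY}. We connect infinitely many such orbits. In stage $i$ the
iteration stays near the slow orbit of the pair $(0,\xi_i)$ and then leaves it
along a growing solution of the recurrence, which produces the peak (d). The next
values of $\beta_k$ are close to $\xi_i\approx\xi_{i+1}/2$. They remove the
weight of $\xi_i$ and start the slow orbit of $(0,\xi_{i+1})$. The influence of
all other points is represented by a sequence $\omega$, which we determine by a
fixed point argument.

Let $Q$ be a sufficiently large absolute constant. Until the end of Step~5, the
constants $C$ do not depend on $Q$. For $i\ge1$ put
\[
a_i:=\log\frac{Q\,2^i}{i^2},\qquad\theta_i:=\frac1{Q\,i^2},\qquad
\eta_i:=Q^{1/2}\theta_i,\qquad N_i:=\lceil Q\,2^{3i/4}\rceil .
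\]
Then $\log Q-1\le a_i\le Qi$, $e^{-a_i}\le C\theta_{i+1}\le C\theta_i$, and
$\theta_ie^{-a_i}=Q^{-2}2^{-i}$. Further put
\[
n_i:=N_i+\#\{n:2^{i-1}\le m_n<2^i\},\qquad K_i:=n_1+\dots+n_i,\qquad
P_i:=K_i-1,
\]
and $K_0:=0$. Stage $i$ is the set $J_i:=\{K_{i-1}+1,\dots,K_i\}$. Let $\Omega$
be the set of real sequences $\omega=\{\omega_k\}_{k\ge1}$ such that, for every
$i$,
\begin{gather*}
|\omega_k|\le1\quad(K_{i-1}<k<P_i),\qquad
|\omega_{k+1}-\omega_k|\le\eta_i\quad(K_{i-1}<k<P_i-1),\\
|\omega_{P_i}|\le e^{-a_i},\qquad|\omega_{K_i}|\le\eta_i .
\end{gather*}
This set is nonempty, convex, and compact in the product topology. In Steps~1--3
we fix $\omega\in\Omega$, and all estimates are uniform in $\omega$.

\paragraph{Step 1: The candidate orbit.}
For $K_{i-1}<k\le P_i$ we define $x_k$ and $s_k$ backwards in $k$ by
\begin{equation}\label{back}
x_{P_i}:=3a_i,\quad s_{P_i}:=a_i,\qquad
x_k:=s_{k+1}-\omega_k,\quad s_k:=\tfrac12(x_k-x_{k+1})\quad(k<P_i).
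\end{equation}
Then $s_{P_i-1}=-a_i-\frac12\omega_{P_i-1}$ and
\[
2s_k=s_{k+1}-s_{k+2}+(\omega_{k+1}-\omega_k)\qquad(K_{i-1}<k<P_i-1).
\]
Let $z_0=1$, $z_1=-1$ and $2z_{r+2}=z_{r+1}-z_r$, so that $|z_r|\le1$. The roots
of $2\zeta^2-\zeta+1$ are distinct and have modulus $2^{-1/2}$. Hence
$|z_r|\le C2^{-r/2}$, and variation of constants gives
$|s_{P_i-r}-a_iz_r|\le C(2^{-r/2}+\eta_i)$. Within stage $i$ we therefore have
\begin{equation}\label{sbounds}
|s_{P_i-r}|\le C(a_i2^{-r/2}+\eta_i),\qquad
|s_k|\le a_i+C\quad(k\le P_i),\qquad |x_k|\le a_i+C\quad(k<P_i).
\end{equation}

We call $k\in J_i$ \emph{early} if $k\le K_{i-1}+N_i/2$. We call it
\emph{regular} if $k\le P_i$ and $|s_k|\le\frac1{100}$, and \emph{irregular}
otherwise. By \eqref{sbounds}, $J_i$ contains at most $C\log(Qi)$ irregular
indices. Since $a_i2^{-N_i/4}\le\eta_i$ for large $Q$, we also have
\begin{equation}\label{early}
|s_k|\le C\eta_i\quad\text{and}\quad|x_k|\le|s_{k+1}|+1\le2
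\qquad\text{for early }k\in J_i .
\end{equation}
In particular, early indices are regular.

Now set $\xi_0:=0$, $\xi_1:=2$, and
\[
\xi_{i+1}:=\xi_i\,\frac{1+e^{-s_{K_i+1}}}{1+\omega_{K_i}},\qquad
\beta_k:=\frac{\xi_i}{1+e^{-s_k}}\quad(K_{i-1}<k\le P_i),\qquad
\beta_{K_i}:=\frac{\xi_i}{1+\omega_{P_i}} .
\]
By these definitions and \eqref{back}, for $k\in J_i$,
\begin{equation}\label{next}
\frac{\xi_i}{\beta_{k+1}}-1=
\begin{cases}e^{-x_k-\omega_k},&k<P_i,\\ \omega_k,&k\in\{P_i,K_i\}.\end{cases}
\end{equation}
From \eqref{early} we get $|\log(\xi_{i+1}/(2\xi_i))|\le C\eta_i$. As
$\sum_i\eta_i\le2Q^{-1/2}$, it follows that $\xi_i/2^i\in[0.99,1.01]$ for large
$Q$. For $k\in J_i$ we then have
\begin{equation}\label{beta}
\frac{i^2}{CQ}\le\beta_k\le1.02\cdot2^i,\qquad\text{and}\qquad
\frac{\beta_k}{2^{i-1}}\in[0.98,1.02]\quad\text{if $k$ is regular}.
\end{equation}
Consequently,
\begin{equation}\label{irr}
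\sum_{k\text{ irregular}}\beta_k^{-3/4}\le
CQ^{3/4}\sum_{i\ge1}i^{-3/2}\log(Qi)\le CQ^{3/4}\log Q .
\end{equation}

Put $w_0:=1$. For $i\ge1$ and all $k<P_i$ we have $\beta_k<\xi_i$. Thus there is
a unique $w_i>0$ for which \eqref{weights} gives $w_i^{P_i}=e^{3a_i}$. This
choice yields (d). Since $(1-\xi_i/\beta_k)^2=e^{-2s_k}$ for $K_{i-1}<k\le P_i$,
we obtain from \eqref{back}
\begin{equation}\label{current}
w_i^k=e^{x_k}\quad(K_{i-1}<k\le P_i),\qquad w_i^{K_i}=e^{a_i},\qquad
w_i^{K_i+1}=e^{a_i}\omega_{P_i}^2\le e^{-a_i}.
\end{equation}
The other weights enter through the following quantities, defined for $k\in J_i$:
\[
U_k:=\sum_{l>i}\frac{\xi_l}{\xi_i}\,w_l^k,\qquad
V_k:=\sum_{1\le l<i}\frac{\xi_l}{\xi_i}\,w_l^k,\qquad
W_k:=\sum_{0\le l<i}w_l^k .
\]

\paragraph{Step 2: The points above $\xi_i$.}
Let $l\ge1$. By \eqref{early} and \eqref{current}, $w_{l+1}^{K_l+1}\le e^2$. By
\eqref{beta}, $\xi_{l+1}/\beta_k-1\ge0.9$ for $k\le K_l$. Hence
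$w_{l+1}^k\le C$ for $k\in\{P_l,K_l\}$. For $k<P_l$ we have
$\beta_k<\xi_l<\xi_{l+1}$, so the ratio $w_{l+1}^k/w_l^k$ increases with $k$ up
to $k=P_l$. It follows that
\begin{equation}\label{ratio}
w_{l+1}^k\le Ce^{-3a_l}\,w_l^k\qquad(k\le P_l).
\end{equation}
Let $k\in J_i$. For large $Q$, \eqref{ratio} shows that each term of the series
$U_k$ is at most half of the preceding one, and so $U_k\le Cw_{i+1}^k$. For
$k<P_i$ we use \eqref{ratio} with $l=i$ and \eqref{sbounds}. This gives
\begin{equation}\label{U}
U_k\le Ce^{x_k-3a_i}\le C\theta_i\min\{1,e^{x_k}\}\quad(k<P_i),\qquad
U_k\le C\quad(k\in\{P_i,K_i\}).
\end{equation}

\paragraph{Step 3: The points below $\xi_i$.}
Let $l\ge1$ and $k>K_l$. Step $k$ multiplies $w_l^k$ by $(1-y)^2$, where
$y=\xi_l/\beta_k$. By \eqref{beta}, this factor is at most $1$ if $k$ is regular,
and at most $e^{-4}$ if moreover $k\in J_{l+1}$. In all cases
$(1-y)^2\le\max\{1,y^2\}\le\exp(y^{3/4})$. By \eqref{irr}, the product of the
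factors over any set of irregular steps is therefore at most
\[
\exp\big(C\,2^{3l/4}Q^{3/4}\log Q\big)\le e^{N_{l+1}/2}.
\]
Stage $l+1$ begins with $\lfloor N_{l+1}/2\rfloor$ early steps, all of them
regular. With \eqref{current} we conclude that
\[
w_l^k\le e^{-a_l}\quad\text{for early }k\in J_{l+1},\qquad
w_l^k\le e^{-N_{l+1}}\quad\text{for all }k>K_l+N_{l+1}/2 .
\]
For large $Q$ we have $\sum_{l\ge1}2^le^{-N_{l+1}}\le Q^{-2}$. Hence, for
$k\in J_i$,
\begin{equation}\label{V}
1\le W_k\le2,\qquad V_k\le C\theta_i,\qquad
V_k\le C\theta_ie^{-a_i}\quad\text{if $k$ is not early}.
\end{equation}
Now let $K_{i-1}<k<P_i$. We apply the inequality
$|(1-y)^2-1|\le2y\,(1+(1-y)^2)$ with $y=(\xi_l/\xi_i)(1+e^{-s_k})$ and obtain
\[
|W_{k+1}-W_k|\le2(1+e^{-s_k})(V_k+V_{k+1}).
\]
We combine \eqref{V} with \eqref{early} if $k$ is early, and with
\eqref{sbounds} otherwise. In both cases,
\begin{equation}\label{W}
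V_k\le C\theta_i\min\{1,e^{x_k}\},\qquad|W_{k+1}-W_k|\le C\theta_i
\qquad(K_{i-1}<k<P_i).
\end{equation}

\paragraph{Step 4: Verification of (b).}
Let $\rho_k:=\sum_l\xi_lw_l^k/\sum_lw_l^k$. For $k\in J_i$ we have
\[
q_k:=\frac{\xi_i}{\rho_k}-1
=\frac{\sum_l(1-\xi_l/\xi_i)\,w_l^k}{\sum_l(\xi_l/\xi_i)\,w_l^k}
=\frac{W_k-V_k-U_k'}{w_i^k+V_k+U_k}\qquad\text{with }0\le U_k'\le U_k .
\]
If $k<P_i$, then \eqref{current}, \eqref{U} and \eqref{W} show that $q_k>0$ and
\begin{equation}\label{q}
|\log q_k+x_k-\log W_k|\le C\theta_i .
\end{equation}
If $k\in\{P_i,K_i\}$, then $|q_k|\le C/w_i^k$ by \eqref{U} and \eqref{V}. We
define $\Phi(\omega)=\{\Phi_k\}_k$ by setting, for $k\in J_i$,
\[
\Phi_k:=-\log q_k-x_k\quad(k<P_i),\qquad\Phi_k:=q_k\quad(k\in\{P_i,K_i\}).
\]
For large $Q$, estimates \eqref{current} and \eqref{V}--\eqref{q} give
\begin{gather*}
|\Phi_k|\le\log2+C\theta_i\le1\quad(k<P_i),\qquad
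|\Phi_{k+1}-\Phi_k|\le C\theta_i\le\eta_i\quad(k<P_i-1),\\
|\Phi_{P_i}|\le Ce^{-3a_i}\le e^{-a_i},\qquad
|\Phi_{K_i}|\le Ce^{-a_i}\le\eta_i .
\end{gather*}
Thus $\Phi$ maps $\Omega$ into itself. Each of the numbers $x_k$, $\xi_l$ and
$w_l^k$ is a continuous function of finitely many coordinates of $\omega$, and by
Step~2 the series in $\rho_k$ converge uniformly on $\Omega$. Hence $\Phi$ is
continuous in the product topology. By the Schauder--Tychonoff theorem, a
continuous self-map of a nonempty compact convex subset of a locally convex space
has a fixed point. From now on $\omega$ is a fixed point of $\Phi$. Then
\eqref{next} reads $\xi_i/\beta_{k+1}-1=q_k$ for all $k\in J_i$. This means
$\beta_{k+1}=\rho_k$, which is (b).

\paragraph{Step 5: Verification of (a).}
Let $\iota(k)$ be the number of the stage that contains $k$. If $\iota(k)=i$,
then $k>K_{i-1}\ge\#\{n:m_n<2^{i-1}\}$, and so $2^{\iota(k)}\le2m_k$.

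Let $j<i$ and $k\in J_j$. By \eqref{beta}, $\xi_i/\beta_k-1$ is at least
$0.4\cdot2^{i-j}$, and at least $1.4\cdot2^{i-j}$ if $k$ is regular. At most
$C\log(Qj)$ of the $n_j\ge Q2^{3j/4}$ indices in $J_j$ are irregular. For large
$Q$ it follows that
\[
\prod_{k\in J_j}\Big(\frac{\xi_i}{\beta_k}-1\Big)\ge2\cdot2^{(i-j)n_j}.
\]
Since $w_i^{K_{i-1}+1}\le e^2$, we obtain for $i\ge1$ and every $n\ge0$
\[
\sqrt{w_i}\le e\,2^{1-i}\prod_{k\le K_{i-1}}2^{\iota(k)-i}
\le e\,2^{1-i}\prod_{k\le n}2^{\iota(k)-i}
\le e\,2^{1-i}\,2^{(1-i)n}\,m_1\cdots m_n .
\]
The second inequality holds because the factors are less than $1$ exactly for
$k\le K_{i-1}$. We multiply by $(1+\xi_i)^n\le2^{(i+1)n}$ and sum the squares
over $i\ge1$. The term $i=0$ equals $1$, and (a) follows.

\paragraph{Step 6: Verification of (c).}
The absolute constant $Q$ is now fixed, and $C$ may depend on it. By \eqref{irr},
the sum of $1/\beta_k$ over all irregular $k$ is at most $C$. For regular $k$ we
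have $1/\beta_k\le3\cdot2^{-\iota(k)}$. The first $N_i$ indices of the stages
$J_i$ contribute in total $\sum_iN_i2^{-i}\le C$ to the sum of the numbers
$2^{-\iota(k)}$. We match the remaining indices of $J_i$ bijectively with the $n$
for which $2^{i-1}\le m_n<2^i$. If $k$ is matched with $n$, then
$2^{-\iota(k)}<1/m_n$. Since $m$ is nondecreasing, a sum of $1/m_n$ over at most
$k$ different indices $n$ does not exceed $M_k$. This gives the first estimate in
(c). Indices $k\le P_i$ are matched only with $n$ such that $m_n<2^i$, which gives
the second. \qed

\begin{thebibliography}{99}

\bibitem{AK} Azmi, B., Kunisch, K.: Analysis and performance of the
Barzilai--Borwein step-size rules for optimization problems in Hilbert spaces.
arXiv:1806.10974 (2018)

\bibitem{BB} Barzilai, J., Borwein, J.M.: Two-point step size gradient methods.
IMA J. Numer. Anal. \textbf{8}, 141--148 (1988)

\bibitem{CM} Caruso, N., Michelangeli, A.: Convergence of the conjugate gradient
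method with unbounded operators. arXiv:1908.10110

\bibitem{CMbook} Caruso, N.A., Michelangeli, A.: Inverse linear problems on
Hilbert space and their Krylov solvability. arXiv:2104.08133 (2021)

\bibitem{Dai} Dai, Y.-H.: A new analysis on the Barzilai--Borwein gradient
method. J. Oper. Res. Soc. China \textbf{1}, 187--198 (2013)

\bibitem{DaiLiao} Dai, Y.-H., Liao, L.-Z.: R-linear convergence of the Barzilai
and Borwein gradient method. IMA J. Numer. Anal. \textbf{22}, 1--10 (2002)

\bibitem{HLP} Hardy, G.H., Littlewood, J.E., P\'olya, G.: Inequalities, 2nd edn.
Cambridge University Press (1952)

\bibitem{LeeNashed} Lee, S.J., Nashed, M.Z.: Gradient method for nondensely
defined closed unbounded linear operators. Proc. Amer. Math. Soc. \textbf{88},
429--435 (1983)

\bibitem{LJH} Li, D., Jiang, X., Hong, M.: Barzilai--Borwein fails superlinear
convergence on an open set of quadratics for every dimension $n\ge4$.
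arXiv:2607.21579 (2026)

\bibitem{LiSun} Li, D., Sun, R.: On a faster R-linear convergence rate of the
Barzilai--Borwein method. arXiv:2101.00205 (2021)

\bibitem{MM} Malitsky, Y., Mishchenko, K.: Adaptive gradient descent without
descent. In: Proceedings of the 37th International Conference on Machine
Learning (2020)

\bibitem{Raydan} Raydan, M.: On the Barzilai and Borwein choice of steplength for
the gradient method. IMA J. Numer. Anal. \textbf{13}, 321--326 (1993)

\bibitem{YY} Yang, S., Yuan, Y.-X.: The sharp worst-case asymptotic rate of the
Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839
(2026)

\bibitem{YY2} Yang, S., Yuan, Y.-X.: Lyapunov functions and R-linear convergence
for quadratic Barzilai--Borwein dynamics. arXiv:2609.12084 (2026)

\end{thebibliography}

\end{document}
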